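# On the convex sets on which the level set test for a global maximum is valid

Claude

*Autonomous unpublished manuscript*

**Abstract** Zălinescu proved that a first order test along a level set guarantees that a point maximizes a continuous function on a convex set $C$, provided $C$ has nonempty quasi relative interior. We ask which convex sets make this test conclusive for every continuous function on them. For a separable convex set in a metrizable locally convex space, nonemptiness of the quasi relative interior turns out to be also necessary. For a closed convex set in a Fréchet space, the test is conclusive exactly when some bounded subset of $C$ lies in no closed hyperplane that supports $C$ properly. The least density of a Fréchet space in which the test fails on some closed convex set is the bounding number $\mathfrak b$. In particular, its validity on all closed convex subsets of $\ell_2(\omega_1)\times\mathbb R^{\mathbb N}$ is independent of ZFC.

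**Keywords** Global maximization · Level set · Normal cone · Quasi relative interior · Fréchet space · Bounding number

## 1 Introduction

We consider the problem

$$(P)\qquad \text{maximize } f(x) \text{ subject to } x\in C,$$

where $C$ is a nonempty convex subset of a locally convex space $X$ and $f:C\to\mathbb R$ is continuous. A first order condition at a single point $\bar x$ cannot tell a global solution of $(P)$ from a local one. For convex $f$, Strekalovski [15] overcame this by imposing the inclusion $\partial f(x)\subset N(C,x)$ at all points of the level set through $\bar x$. Hiriart-Urruty and Ledyaev [10, Th. 2.1] replaced the convexity of $f$ by a qualification condition, for regular locally Lipschitz functions on closed convex subsets of a Hilbert space. Dutta [8, Th. 3.1] treated locally Lipschitz functions on $\mathbb R^n$ having an upper semicontinuous convexificator.

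The most general published result of this kind known to us is due to Zălinescu [17, Prop. 18]. It says that $\bar x\in C$ solves $(P)$ if the quasi relative interior $\operatorname{qri}C$ is nonempty and, for every $x\in C$ with $f(x)=f(\bar x)$, there is a nonempty convex $w^*$-compact set $A(x)\subset X^*$ such that

$$f'_l(x,\cdot)\le\sigma_{A(x)},\qquad A(x)\subset N(C,x),\qquad 0\notin A(x)+N(C,x).$$

Here $f'_l$ is the lower Dini derivative and $\sigma_A$ is the support function of $A$. We call this requirement on the level set the *level set test*. The hypothesis $\operatorname{qri}C\ne\emptyset$ is automatic for closed convex subsets of separable Banach spaces [3]. It may fail otherwise, and the nonseparable case is left aside in [17] for this reason.

That hypothesis concerns $C$ alone. So one may ask which convex sets $C$ make the test *valid*, in the sense that it implies global optimality for every continuous $f$ on $C$. We have not found this question, or any necessary condition on $C$, in the literature.

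The purpose of this paper is to answer it for separable sets and for complete sets in metrizable spaces. We prove the following.

- If $X$ is metrizable and $C$ is separable, the test is valid on $C$ if and only if $\operatorname{qri}C\ne\emptyset$. When this fails there is a quasiconvex counterexample and, if $X$ is normed, also a Lipschitz one (Propositions 4 and 5).
- If $X$ is a Fréchet space and $C$ is closed, the test is valid on $C$ if and only if $C$ has a bounded subset lying in no closed hyperplane that supports $C$ properly. This condition is necessary for every convex set in a metrizable space (Propositions 7 and 8).
- If a Fréchet space $X$ has a biorthogonal system of cardinality equal to its density, the test is valid on all closed convex subsets of $X$ if and only if $X$ is normable or its density is less than $\mathfrak b$ (Proposition 11).

The sufficiency statements follow from a classical argument of drop theorem type. The substance of the paper lies in the converses. We do not obtain a characterization for sets that are neither separable nor complete; Proposition 9 shows that the condition common to the two cases does not extend to them.

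## 2 The level set test and essential subsets

In all that follows $X$ is a real Hausdorff locally convex space with dual $X^*$, $C\subset X$ is nonempty and convex, and $\mathbb N=\{1,2,\dots\}$. When $X$ is metrizable, $p_1\le p_2\le\cdots$ are seminorms defining its topology. We put

$$N(C,x):=\{x^*\in X^*\mid \langle y-x,x^*\rangle\le0\ \ \forall y\in C\},\qquad \sigma_A(v):=\sup_{x^*\in A}\langle v,x^*\rangle,$$

$$f'_l(x,v):=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t .$$

The sets $[f\le t]$, $[f=t]$, $[f\ge t]$ are taken in the domain of $f$.

Let $f:C\to\mathbb R$ be continuous. The point $\bar x\in C$ *passes the test* if for every $x\in[f=f(\bar x)]$ there is a nonempty convex $w^*$-compact set $A(x)\subset X^*$ such that

$$f'_l(x,y-x)\le\sigma_{A(x)}(y-x)\quad\forall y\in C,\tag{1}$$

$$A(x)\subset N(C,x),\qquad 0\notin A(x)+N(C,x).\tag{2}$$

Given the inclusion in (2), the second relation says that no element of $A(x)$ is constant on $C$.

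If $\bar x$ passes the test but does not solve $(P)$, we call $(f,\bar x)$ a *counterexample* on $C$. The test is *valid* on $C$ if there is no counterexample. We speak of a *Lipschitz counterexample* if, in addition, $f$ is defined on all of $X$, is Lipschitz with respect to a continuous seminorm, and satisfies $f'_l(x,v)\le\sigma_{A(x)}(v)$ for all $v\in X$ and all $x\in C$ with $f(x)=f(\bar x)$.

**Remark 1** In [17] the function is defined on $X$ and (1) is required in all directions. Setting $f:=f(\bar x)-1$ outside $C$ gives $f'_l(x,v)=-\infty$ for $x\in[f=f(\bar x)]$ and $v\notin\mathbb R_+(C-x)$. Thus our test is the hypothesis of [17, Prop. 18] with continuity understood as continuity of $f|_C$, which is all that the proof there uses. A Lipschitz counterexample satisfies that hypothesis also when continuity on $X$ is required.

Let $\mathcal A(C)$ be the set of continuous affine functions $a:X\to\mathbb R$ that are nonnegative, and not identically zero, on $C$. We call a nonempty set $D\subset C$ *essential* (in $C$) if no $a\in\mathcal A(C)$ vanishes on $D$. Equivalently, $D$ lies in no closed hyperplane that supports $C$ properly. By definition, $x\in\operatorname{qri}C$ means that $\operatorname{cl}\mathbb R_+(C-x)$ is a linear space. By polarity this holds if and only if $N(C,x)$ is a linear space, so

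$$x\in\operatorname{qri}C\iff\{x\}\text{ is essential}.$$

A *convex series* of elements of $D$ is a series $\sum\lambda_nd_n$ with $d_n\in D$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. As in Jameson [11], $D$ is *cs-closed* if it contains the sum of every such series that converges, and *cs-compact* if every such series converges to a point of $D$. Closed convex sets are cs-closed. A cs-compact set is convex and bounded.

The first lemma supplies all our positive statements. For a singleton $D$ it is [17, Prop. 18]. Its proof is the maximal element argument of Daneš [6] and Brézis and Browder [5].

**Lemma 1** *If $C$ has a cs-compact essential subset $D$, then the test is valid on $C$.*

*Proof* Assume that $\bar x$ passes the test, that $f(\bar x)=0$, and that $f(x_1)>0$ for some $x_1\in C$. Take a convex symmetric neighborhood $V$ of $0$ such that $f>0$ on $C\cap(x_1+2V)$, and $\varepsilon\in(0,1)$ such that $\varepsilon(D-x_1)\subset V$. For $d\in D$ put $b(d):=(1-\varepsilon)x_1+\varepsilon d$. In $X\times\mathbb R$ consider

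$$K:=\{s(b(d),1)\mid s\ge0,\ d\in D\},\qquad Z:=\{m(x,1)\mid m>0,\ x\in[f\le0]\}.$$

The set $K$ is a convex cone. We write $|z|$ for the last coordinate of $z$. We claim that

$$\forall z\in Z\ \ \forall d'\in D\ \ \exists d\in D\ \ \exists s>0:\quad z+s\big(b(\tfrac12d+\tfrac12d'),1\big)\in Z.\tag{3}$$

Let $z=m(x,1)$. It suffices to find $d\in D$ and $t\in(0,1)$ with $f(x+t(b-x))\le0$, where $b:=b(\frac12d+\frac12d')$. If $f(x)<0$, this follows from continuity. Let $f(x)=0$. For $x^*\in A(x)$ the function $\langle x-\cdot,x^*\rangle$ belongs to $\mathcal A(C)$, so it is positive at some point of $D$. By the compactness of $A(x)$, finitely many points of $D$ serve for all $x^*\in A(x)$, and their mean $d$ satisfies $\sigma_{A(x)}(d-x)<0$. Since $\sigma_{A(x)}$ is sublinear and nonpositive on $C-x$, we get $\sigma_{A(x)}(b-x)<0$. Now (1) gives the required $t$, and (3) is proved.

Put $z_0:=(\bar x,1)$. We have $b(d)\in x_1+V$, and $D$ is bounded. Hence $(\bar x+sb(d))/(1+s)\in x_1+2V$ for all large $s$, uniformly in $d\in D$. Therefore

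$$\mu(z):=\sup\{|z'|\mid z'\in Z\cap(z+K)\}$$

is finite for $z\in Z\cap(z_0+K)$. Using (3), choose inductively

$$z_{n+1}=z_n+s_n(b(d_n),1)\in Z,\qquad s_n>0,\quad d_n\in D,\quad |z_{n+1}|>\mu(z_n)-2^{-n}.\tag{4}$$

Then $\sum s_n<\infty$. By cs-compactness,

$$\Big(\sum_{i\ge n}s_i\Big)^{-1}\sum_{i\ge n}s_id_i\ \text{ converges to a point of }D\quad\forall n\ge0.\tag{5}$$

Hence $(z_n)$ converges to some $z=m(x,1)$ with $z\in z_n+K$ for all $n$. In particular $x\in C$. By continuity $f(x)\le0$, so $z\in Z$. Every $z'\in Z\cap(z+K)$ belongs to $z_n+K$, whence $|z'|\le\mu(z_n)<|z|+2^{-n}$ for all $n$. Thus $|z'|\le|z|$, which contradicts (3). $\square$

The next two lemmas produce counterexamples. Call a continuous function $F:C\to\mathbb R$ *steep* if for every $x\in C$ there is $a_x\in\mathcal A(C)$ with $a_x(x)=0$ such that, for all $y\in C$,

$$\liminf_{t\downarrow0}\frac{F(x+t(y-x))-F(x)}{\sqrt t}\le0,\tag{6}$$

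$$a_x(y)>0\ \Longrightarrow\ F'_l(x,y-x)=-\infty.\tag{7}$$

**Lemma 2** *If $C$ carries a steep function $F$, then there is a counterexample on $C$ in which the sets $A(x)$ are singletons. If $F$ is convex, the objective function can be taken quasiconvex.*

*Proof* By (7), $F$ is not constant. Take $\bar x\in C$ with $F(\bar x)<\sup_CF$. Put $f:=\psi\circ(F-F(\bar x))$, where $\psi(s):=s$ for $s\le0$ and $\psi(s):=s^2$ for $s\ge0$. Since $\psi$ is strictly increasing, $\bar x$ does not solve $(P)$, and $f$ is quasiconvex if $F$ is convex.

Let $f(x)=f(\bar x)=0$, so that $F(x)=F(\bar x)$. Let $A(x):=\{x^*\}$, where $\langle y-x,x^*\rangle=-a_x(y)$ for $y\in X$. Then (2) holds. By (6) we have $f'_l(x,y-x)\le0$ for all $y\in C$, and by (7) this derivative equals $-\infty$ when $a_x(y)>0$. So (1) holds too. $\square$

**Lemma 3** *Let $p$ be a continuous seminorm on $X$, let $F:X\to\mathbb R$ be continuous with respect to $p$, and let $c\in F(X)$. Denote by $d_-$ and $d_+$ the $p$-distances to $[F\le c]$ and $[F\ge c]$, respectively, and put*

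$$f:=(\min\{d_-,1\})^2-d_+ .$$

*Then $f$ is Lipschitz with respect to $p$ and has the same sign as $F-c$. If $F(x)=c$ and $v\in X$, then $f'_l(x,v)\le0$. Moreover, $f'_l(x,v)\le-\rho$ whenever $\rho>0$ and there are arbitrarily small $t>0$ such that*

$$F(x+tv')<c\quad\text{for all } v' \text{ with } p(v'-v)<\rho.\tag{8}$$

*Proof* The two sets are $p$-closed and cover $X$, which gives the assertion about signs. The Lipschitz property is clear. If $F(x)=c$, then $d_-(x+tv)^2\le t^2p(v)^2$, and (8) implies $d_+(x+tv)\ge\rho t$. $\square$

## 3 Validity of the test in the separable case

On the cone of finitely supported nonnegative sequences in $\ell_2$, the function $-\sum2^{-n}\sqrt{x_n}$ is steep. Functions of this type are the classical examples of convex functions without subgradients (see [13]). A general convex set has no coordinates, and countably many hyperplanes need not account for all its support points. We therefore replace the coordinates by concave envelopes of families of affine functions.

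Let $X$ be metrizable and let $(u_m)$ be a dense sequence in $C$. For $m,k\in\mathbb N$ let $\mathcal A_{m,k}$ be the set of affine functions $a:X\to\mathbb R$ such that

$$a\ge0\text{ on }C,\qquad a(u_m)=1,\qquad |a(y)-a(z)|\le kp_k(y-z)\quad\forall y,z\in X.$$

It contains the constant $1$. Put $h_{m,k}:=\inf\{a\mid a\in\mathcal A_{m,k}\}$. This function is finite, concave and $1$-Lipschitz with respect to $kp_k$. It satisfies $h_{m,k}\le1$ on $X$, $h_{m,k}\ge0$ on $C$ and $h_{m,k}(u_m)=1$. Enumerate the pairs $(m,k)$ as $(m_n,k_n)$, $n\in\mathbb N$, write $h_n:=h_{m_n,k_n}$, and define

$$F(x):=-\sum_{n=1}^\infty\varepsilon_n\sqrt{h_n^+(x)},\qquad\varepsilon_n:=2^{-n}k_n^{-1/2},\tag{9}$$

where $h^+:=\max\{h,0\}$. The series converges uniformly. Hence $F$ is continuous on $X$ and convex on $C$.

**Proposition 4** *Assume that $X$ is metrizable and $C$ is separable. Then the test is valid on $C$ if and only if $\operatorname{qri}C\ne\emptyset$. If $\operatorname{qri}C=\emptyset$, there is a quasiconvex counterexample in which the sets $A(x)$ are singletons.*

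*Proof* The sufficiency is [17, Prop. 18], or Lemma 1. Let $\operatorname{qri}C=\emptyset$. By Lemma 2 it is enough to prove that the function (9) is steep on $C$.

Fix $x\in C$ and take $a_x\in\mathcal A(C)$ with $a_x(x)=0$. Let $y\in C$ and $x_t:=x+t(y-x)$ for $t\in(0,1)$. Each $\sqrt{h_j}$ is concave on $C$ with values in $[0,1]$, so

$$\sqrt{h_j(x_t)}\ge\sqrt{h_j(x)}-t.\tag{10}$$

Hence $F(x_t)-F(x)\le t$, which gives (6).

Assume now that $a_x(y)>0$. Choose first $k$ such that

$$|a_x(z)-a_x(z')|\le\tfrac12a_x(y)\,kp_k(z-z')\quad\forall z,z'\in X,$$

and then $m$ such that $kp_k(y-u_m)<1$. We get $a_x(u_m)>\frac12a_x(y)$, and so $a_x/a_x(u_m)\in\mathcal A_{m,k}$. For the index $n$ of the pair $(m,k)$ it follows that

$$h_n(x)=0,\qquad h_n(y)\ge1-kp_k(y-u_m)>0.\tag{11}$$

By concavity $h_n(x_t)\ge th_n(y)$. Using (10) for $j\ne n$, we obtain

$$F(x_t)-F(x)\le t-\varepsilon_n\sqrt{t\,h_n(y)},$$

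and (7) follows. $\square$

In a normed space the infinite slopes can be removed.

**Proposition 5** *Assume that $X$ is normed, $C$ is separable and $\operatorname{qri}C=\emptyset$. Then there is a Lipschitz counterexample on $C$.*

*Proof* Take $p_k:=\|\cdot\|$ for all $k$, and let $F$ be given by (9). Being steep, $F$ is not constant on $C$. Choose $\bar x\in C$ with $c:=F(\bar x)<\sup_CF$, and let $f$ be the function of Lemma 3. Then $\bar x$ does not solve $(P)$.

Let $x\in C$ with $f(x)=0$, that is, $F(x)=c$. By (11) there is $n$ with $h_n(x)=0$. Let $A(x)$ be the Fenchel subdifferential at $x$ of the continuous convex function $-h_n/k_n$. This set is nonempty, convex and $w^*$-compact, and $\sigma_{A(x)}(v)=-h_n'(x,v)/k_n$, where $h'_n$ is the directional derivative (see [16, Sect. 2.4]). For $x^*\in A(x)$ and $y\in C$ we have $\langle y-x,x^*\rangle\le-h_n(y)/k_n$. The right side is nonpositive, and it is negative for $y=u_{m_n}$. So (2) holds.

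It remains to show that $f'_l(x,v)\le-\eta/k_n$ for $v\in X$, where $\eta:=h'_n(x,v)$. If $\eta\le0$, this follows from Lemma 3. Let $\eta>0$ and $0<\rho<\eta/k_n$. Put $\delta:=(\eta-k_n\rho)/2$ and $R:=\|v\|+\rho$. For all small $t>0$ and all $v'$ with $\|v'-v\|<\rho$,

$$h_n(x+tv')\ge h_n(x+tv)-k_n\rho t\ge\delta t .$$

The terms of (9) with $h_j(x)=0$ cannot increase when $x$ is replaced by $x+tv'$. If $h_j(x)>0$, the $j$th term increases by at most

$$\varepsilon_j\min\Big\{\sqrt{k_jRt},\ \frac{k_jRt}{\sqrt{h_j(x)}}\Big\}.$$

Divided by $\sqrt t$, this bound is at most $2^{-j}\sqrt R$ and tends to $0$ with $t$. By dominated convergence,

$$F(x+tv')-F(x)\le-\varepsilon_n\sqrt{\delta t}+o(\sqrt t)$$

uniformly in $v'$. Thus (8) holds for all small $t$, and $f'_l(x,v)\le-\rho$. Letting $\rho\uparrow\eta/k_n$ completes the proof. $\square$

So, for separable sets in normed spaces, the hypothesis on $C$ in [17, Prop. 18] cannot be weakened at all, even if the objective functions are required to be Lipschitz. We make no claim about the narrower classes of functions considered in [8, 10].

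## 4 Validity of the test in the complete case

We now drop separability. The obstruction here comes from directions along which the seminorms $p_k$ grow very quickly. One function, which does not depend on $C$, detects all of them. Let $X$ be metrizable, put $\theta:=50$, and define

$$G(x):=\sum_{k=1}^\infty\frac{\theta^{-3k}}{1+p_k(x)}\qquad(x\in X).$$

The series converges uniformly, so $G$ is continuous.

**Lemma 6** *Let $x,v\in X$ and $\Delta(t):=G(x+tv)-G(x)$.*

(i) *If the sequence $\theta^{-4k}(1+p_k(x))^{-2}p_k(v)$ is unbounded, then $G'_l(x,v)=-\infty$.*

(ii) *In every case, $\liminf_{t\downarrow0}\Delta(t)/\sqrt t\le0$.*

*Proof* Set

$$P_k:=1+p_k(x),\qquad w_k:=\theta^{-3k}/P_k,\qquad r_k:=p_k(v)/P_k,\qquad s_k:=w_kr_k .$$

The sequence $(w_k)$ is decreasing and $w_k\le1$. Write $\Delta=\sum\Delta_j$, where $\Delta_j$ is the increment of the $j$th term of $G$. We always have $\Delta_j(t)\le\theta^{-3j}$. Since $1+p_j(x+tv)\ge P_j(1-tr_j)$,

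$$tr_j\le\tfrac12\ \Longrightarrow\ \Delta_j(t)\le2ts_j.\tag{12}$$

If $tr_k=5$, then $1+p_j(x+tv)\ge1+p_k(x+tv)\ge4P_k$ for all $j\ge k$. As $\sum_{j\ge k}\theta^{-3j}\le2\theta^{-3k}$, we get

$$tr_k=5\ \Longrightarrow\ \sum_{j\ge k}\Delta_j(t)\le\frac{2\theta^{-3k}}{4P_k}-w_k=-\frac{w_k}2.\tag{13}$$

Call $k$ a *record* of a nonnegative sequence if its $k$th term is positive and at least as large as all earlier terms. An unbounded sequence has infinitely many records and tends to infinity along them.

(i) The hypothesis says that $(\theta^{-k}s_k)$ is unbounded. Let $k$ be a record of this sequence and $t:=5/r_k=5w_k/s_k$. For $j<k$ we have $s_j\le\theta^{j-k}s_k$ and $w_j\ge w_k$. Hence $r_j\le\theta^{j-k}r_k$ and $tr_j\le\frac12$. By (12) and (13),

$$\Delta(t)\le\frac{2ts_k}{\theta-1}-\frac{w_k}2=\frac{10w_k}{49}-\frac{w_k}2\le-\frac{w_k}4=-\frac{ts_k}{20}.$$

Along the records $s_k\to\infty$ and $t\to0$. This proves (i).

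(ii) In view of (i) we may assume that $s_j\le M\theta^j$ for all $j$. For the indices with $tr_j\le\frac12$, (12) gives

$$\Delta_j(t)\le\min\{2Mt\theta^j,\theta^{-3j}\}\le(2Mt)^{2/3}\theta^{-j/3}.$$

The total contribution of any set of such indices is therefore at most $ct^{2/3}$, with $c$ independent of $t$.

Suppose that $(\theta^{-k}r_k)$ is unbounded. Let $k$ be one of its records and $t:=5/r_k$. Then $tr_j\le\frac12$ for $j<k$, and (13) gives $\Delta(t)\le ct^{2/3}$. These values of $t$ tend to $0$.

Suppose instead that $r_j\le M'\theta^j$ for all $j$. For the indices with $tr_j>\frac12$ we have $\Delta_j(t)\le\theta^{-3j}\le2tr_j\theta^{-3j}\le2M't\theta^{-2j}$. Hence $\Delta(t)\le ct^{2/3}+2M't$ for all $t>0$. In both cases (ii) follows. $\square$

**Proposition 7** *Assume that $X$ is metrizable and that no bounded subset of $C$ is essential. Then $G|_C$ is steep. Consequently, there is a counterexample on $C$ in which the sets $A(x)$ are singletons.*

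*Proof* Fix $x\in C$. The set

$$D_x:=\{y\in C\mid p_k(y-x)\le\theta^{4k}(1+p_k(x))^2\ \ \forall k\in\mathbb N\}$$

is bounded and contains $x$. So some $a_x\in\mathcal A(C)$ vanishes on it. Let $y\in C$ with $a_x(y)>0$. Then $x+t(y-x)\notin D_x$ for every $t\in(0,1)$, which means that the sequence in Lemma 6(i) is unbounded for $v:=y-x$. This gives (7), and Lemma 6(ii) gives (6). Now apply Lemma 2. $\square$

**Proposition 8** *Assume that $X$ is a Fréchet space and $C$ is cs-closed (for instance, closed). The following assertions are equivalent:*

(i) *the test is valid on $C$;*

(ii) *there is no counterexample on $C$ in which the sets $A(x)$ are singletons;*

(iii) *$C$ has a bounded essential subset.*

*Proof* The implication (i) $\Rightarrow$ (ii) is trivial, and (ii) $\Rightarrow$ (iii) is Proposition 7. Let $B$ be bounded and essential, and put $D:=\{y\in C\mid p_k(y)\le\sup_Bp_k\ \ \forall k\}$. This set contains $B$, so it is essential. It is also bounded and cs-closed, hence cs-compact because $X$ is complete. Lemma 1 gives (i). $\square$

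Propositions 4 and 8 have a common form. For both classes of sets, the test is valid on $C$ exactly when $C$ has a cs-compact essential subset. Outside these classes, assertion (iii) is not sufficient, as Proposition 4 shows for any separable $C$ in a normed space with $\operatorname{qri}C=\emptyset$. The next result shows that a cs-compact essential subset is not necessary either.

Recall that $E\subset\omega_1$ is *stationary* if it meets every closed unbounded subset of $\omega_1$. There are stationary sets with stationary complement (see [12, Ch. 8]).

**Proposition 9** *Let $E$ and $\omega_1\setminus E$ be stationary. Let $C$ be the set of those $x\ge0$ in $\ell_1(\omega_1)$ whose support is an initial segment $[0,\ell(x))$ with $\ell(x)\in E$. Then $C$ is convex and the test is valid on $C$, but $C$ has no cs-compact essential subset.*

*Proof* The value of $\ell$ at a combination with positive coefficients is the supremum of its values at the terms. In particular $C$ is convex. Every coordinate functional belongs to $\mathcal A(C)$, so $\ell(D)$ is unbounded in $\omega_1$ when $D$ is essential. If $D$ is also cs-compact, then $\ell(D)$ is closed under countable suprema. It is then a closed unbounded subset of $E$, which is impossible because $\omega_1\setminus E$ is stationary.

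For the validity, follow the proof of Lemma 1 with $D:=\{x\in C\mid\|x\|\le1\}$. This set is convex, bounded and essential, and cs-compactness was needed only for (5). Given $\beta_n<\omega_1$, we can arrange in (4) that $\ell(d_n)>\beta_n$. To do so, first take any step as in (4), then apply (3) with $\ell(d')>\beta_n$, and combine the two steps. Fix such choices recursively for all finite sequences of countable ordinals. This defines points $d_n=d(\beta_0,\dots,\beta_n)$.

Consider the limit ordinals $\delta<\omega_1$ such that $\ell(d(\beta_0,\dots,\beta_n))<\delta$ for all $n$ and all $\beta_0,\dots,\beta_n<\delta$. They form a closed unbounded set, so one of them belongs to $E$. For this $\delta$ take $\beta_n<\delta$ increasing to $\delta$. Then $\beta_n<\ell(d_n)<\delta$. Each series in (5) converges to a nonnegative vector of norm at most $1$ with support $[0,\delta)$, that is, to a point of $D$. So (5) holds, and the proof of Lemma 1 goes through. $\square$

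## 5 Spaces in which the test is valid on every closed convex set

A family in $\mathbb N^{\mathbb N}$ is *unbounded* if no single sequence eventually dominates each of its members. The *bounding number* $\mathfrak b$ is the least cardinality of an unbounded family. It is a regular cardinal with $\aleph_1\le\mathfrak b\le2^{\aleph_0}$. It equals $\aleph_1$ under the continuum hypothesis, and exceeds $\aleph_1$ under Martin's axiom together with the negation of the continuum hypothesis (see [2]).

We write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$. A *biorthogonal system* is a family $(e_i,e_i^*)_{i\in I}$ in $X\times X^*$ with $e_i^*(e_j)=\delta_{ij}$.

Two ingredients of our construction are known. Biorthogonal systems, and more general ones, give closed convex sets with empty quasi relative interior in Banach spaces; see Borwein and Vanderwerff [4]. Large families of weight sequences give Fréchet spaces with few bounded sets, an idea going back to Dieudonné [7] and Amemiya [1]. For the role of $\mathfrak b$ in metrizable locally convex spaces see also [14]. The following lemma allows us to combine the two ingredients inside a given space.

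**Lemma 10** *Let $X$ be a non-normable Fréchet space with a biorthogonal system of cardinality $\mathfrak b$. Then there exist a biorthogonal system $(e_j,g_j)_{j\in J}$ of cardinality $\mathfrak b$, a continuous seminorm $p$ with $|g_j|\le p$ for all $j$, and functionals $q_k\in X^*$ $(k\in\mathbb N)$ such that $y\mapsto(q_k(y))_k$ maps $\bigcap_{j\in J}\ker g_j$ onto $\mathbb R^{\mathbb N}$.*

*Proof* Let $(e_i,e_i^*)_{i\in I}$ be the given system. Since $\mathfrak b$ has uncountable cofinality, some $p_k$ makes $\mathfrak b$ of the functionals $e_i^*$ continuous. After passing to a subsystem, renumbering the seminorms and rescaling, we may assume that $|e_i^*|\le p_1$ for all $i$. Choose distinct $i_1,i_2,\dots\in I$ and put $J:=I\setminus\{i_n\mid n\in\mathbb N\}$.

Because $X$ is not normable, for every $k$ there is $k'$ such that no multiple of $p_k$ dominates $p_{k'}$. Let $\kappa:\mathbb N\to\mathbb N$ take every value infinitely often. For each $n$, with $k:=\kappa(n)$, choose $z_n\in X$ with $p_k(z_n)\le2^{-n-1}$ and with $p_{k'}(z_n)$ so large that $y_n:=e_{i_n}+z_n$ satisfies $p_{k'}(y_n)>np_k(y_n)$. Then no $p_k$ defines the topology of $Y:=\overline{\operatorname{span}}\{y_n\mid n\in\mathbb N\}$, so $Y$ is not normable.

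On the Banach space of $p_1$-continuous linear functionals, the operator

$$Rx^*:=\sum_nx^*(z_n)\,e^*_{i_n}$$

has norm at most $\frac12$. For $j\in J$ put $g_j:=(\mathrm{Id}+R)^{-1}e_j^*$. Then $|g_j|\le p:=2p_1$. Evaluating $g_j+Rg_j=e_j^*$ at $e_l$ with $l\in J$ gives $g_j(e_l)=\delta_{jl}$. Evaluating it at $e_{i_n}$ gives $g_j(y_n)=0$. So every $g_j$ vanishes on $Y$.

By Eidelheit's theorem [9], every non-normable Fréchet space admits a continuous linear surjection onto $\mathbb R^{\mathbb N}$. Apply this to $Y$, and extend the coordinates of the surjection to functionals $q_k\in X^*$ by the Hahn–Banach theorem. $\square$

**Proposition 11** *Let $X$ be a Fréchet space.*

(i) *If $X$ is normable or $\operatorname{dens}X<\mathfrak b$, then the test is valid on every nonempty closed convex subset of $X$.*

(ii) *If $X$ is not normable and has a biorthogonal system of cardinality $\mathfrak b$, then $X$ contains a closed convex cone on which there is a Lipschitz counterexample, the sets $A(x)$ being singletons.*

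*Proof* (i) Fix $u\in C$. If $X$ is normed, the intersection of $C$ with a ball centered at $u$ is bounded and essential. If $\operatorname{dens}X<\mathfrak b$, take a dense family $(u_i)_{i\in I}$ in $C$ with $|I|<\mathfrak b$. One sequence $(M_k)$ of positive numbers eventually dominates each of the sequences $(p_k(u_i-u))_k$. So there are $c_i\ge1$ with $p_k(u_i-u)\le c_iM_k$ for all $i$ and $k$. The set $\{u\}\cup\{u+(u_i-u)/c_i\mid i\in I\}$ is then bounded and essential. In both cases Proposition 8 applies.

(ii) Use the notation of Lemma 10, and let $(\gamma_j)_{j\in J}$ be an unbounded family in $\mathbb N^{\mathbb N}$. Consider the closed convex cone

$$C:=\{x\in X\mid0\le\gamma_j(k)g_j(x)\le q_k(x)\ \ \forall j\in J,\ \forall k\in\mathbb N\}.$$

For each $j$ there is $y\in\bigcap_l\ker g_l$ with $q_k(e_j+y)=\gamma_j(k)$ for all $k$. Then $e_j+y\in C$ and $g_j(e_j+y)=1$. Hence $g_j\in\mathcal A(C)$.

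Let $\kappa:\mathbb N\to\mathbb N$ take every value infinitely often, put $\tau_n:=4^{-n^2}$, and define

$$\varphi_n(x):=\sup\{|g_j(x)|\mid j\in J,\ \gamma_j(\kappa(n))>n/\tau_n\},\qquad F(x):=-\sum_{n=1}^\infty2^{-n^2}\min\Big\{1,\frac{\varphi_n(x)}{\tau_n}\Big\},$$

with $\sup\emptyset:=0$. Each $\varphi_n$ is a seminorm with $\varphi_n\le p$, so $F$ is continuous with respect to $p$.

Fix $x\in C$. The definition of $C$ gives $\varphi_n(x)\le\tau_nq_{\kappa(n)}(x)/n$. For each $k$ choose $n_k$ with $\kappa(n_k)=k$ and $n_k\ge k(1+q_k(x))$. Then

$$\varphi_{n_k}(x)\le\tau_{n_k}/k.\tag{14}$$

Since the family $(\gamma_j)$ is unbounded, there is $j=j(x)$ such that $\gamma_j(k)>n_k/\tau_{n_k}$ for all $k$ in an infinite set $\Lambda$. For $k\in\Lambda$ we have $|g_j|\le\varphi_{n_k}$. By (14), $g_j(x)=0$.

Let $v\in X$ with $\eta:=g_j(v)>0$. Take $k\in\Lambda$, and put $n:=n_k$ and $t:=2\tau_n/\eta$. If $p(v'-v)<\eta/2$, then

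$$\varphi_n(x+tv')\ge tg_j(v')\ge\tau_n .$$

Replace $x$ by $x+tv'$ in the series for $F$. By (14), the $n$th term decreases by at least $2^{-n^2}(1-1/k)$. The later terms increase in total by at most $\sum_{l>n}2^{-l^2}=o(2^{-n^2})$. The earlier terms increase in total by at most

$$t\,p(v')\sum_{l<n}2^{l^2}\le\frac{2\tau_n}\eta\Big(p(v)+\frac\eta2\Big)\,2^{(n-1)^2+1}=o(2^{-n^2}).$$

Thus, for all large $k\in\Lambda$,

$$F(x+tv')<F(x)\quad\text{whenever } p(v'-v)<\eta/2,\tag{15}$$

and $t\to0$ as $k\to\infty$.

Taking $v=y-x$ with $y\in C$ and $g_j(y)>0$, we see that $F$ is not constant on $C$. Choose $\bar x\in C$ with $c:=F(\bar x)<\sup_CF$, and let $f$ be the function of Lemma 3. Then $\bar x$ does not solve $(P)$. For $x\in C$ with $f(x)=0$ put $A(x):=\{-\frac12g_{j(x)}\}$. Condition (2) holds because $g_{j(x)}$ belongs to $\mathcal A(C)$ and vanishes at $x$. By (15) and Lemma 3, $f'_l(x,v)\le-\frac12g_{j(x)}(v)$ for every $v\in X$. $\square$

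The Banach space case of (i) covers the nonseparable closed sets left aside in [17]. Assertion (ii) shows that completeness is no longer enough once normability is dropped. It applies, for example, to $L^\infty_{\rm loc}(\mathbb R)$. Indeed, this space contains $\ell_\infty$, which has a biorthogonal system of cardinality $2^{\aleph_0}$: take the indicators of an almost disjoint family of infinite subsets of $\mathbb N$, and the limits along free ultrafilters containing them.

If $X$ has a biorthogonal system of cardinality $\operatorname{dens}X$, the two parts of Proposition 11 exhaust all cases. We do not decide the case of non-normable spaces of density at least $\mathfrak b$ that have no biorthogonal system of cardinality $\mathfrak b$.

**Corollary 12** *Let $H$ be a real Hilbert space. The test is valid on every nonempty closed convex subset of $H\times\mathbb R^{\mathbb N}$ if and only if the Hilbert dimension of $H$ is less than $\mathfrak b$. Consequently, $\mathfrak b$ is the least density of a Fréchet space containing a closed convex set on which the test is not valid. For $H=\ell_2(\omega_1)$, the validity of the test on all closed convex sets is independent of ZFC (provided ZFC is consistent).*

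*Proof* The space $H\times\mathbb R^{\mathbb N}$ is a non-normable Fréchet space of density $\max\{\dim H,\aleph_0\}$, and an orthonormal basis of $H$ yields a biorthogonal system in it. Proposition 11 gives the first two assertions. For $H=\ell_2(\omega_1)$ the validity is equivalent to $\mathfrak b>\aleph_1$, which is independent of ZFC. $\square$

Since Proposition 11(ii) provides Lipschitz counterexamples, Corollary 12 remains true if the test is applied only to Lipschitz functions defined on the whole space, with (1) required in all directions.
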